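# Small Random Graphs Are the Hardest Instances: Size Transfer for GNNs with Globally Optimized Node Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when training on a small graph predicts what can be achieved on a large one, if training optimizes a label at every node as well as the weights of a graph neural network (GNN). Cluster assignments and trainable node embeddings are labels of this kind. The local limit does not determine the optimum, but we prove that it identifies a hardest instance. Take any regular graph, divide its edges arbitrarily into bundles of at least $N_\epsilon$ edges, and shuffle the endpoints inside each bundle. Then every labeling of a random regular graph on $N_\epsilon$ or more nodes can be reproduced on the shuffled graph, up to $\epsilon$ in its local statistics. The same holds for attributed graphs of bounded degree with balanced bundles, and there is a matching inequality for the free energy of every spin system. The size $N_\epsilon$ is an exponential tower of fixed height and does not depend on the large graph. In particular, configuration models converge in the local-global sense at an explicit rate, and their limits are computable.

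## 1 Introduction

Alimohammadi, Ruiz and Saberi [ARS23] use local graph limits to explain why a GNN can be trained on small graphs and deployed on a large one. Their sample size comes from an assumed convergence and is not explicit. Their argument also needs every part of the training procedure to be almost local. They leave open what happens for global schemes such as ClusterGCN [CLS+19], which begins by optimizing a partition of the whole graph.

Global optimization changes the problem. A random regular graph and a random bipartite regular graph have the same local limit, but very different maximum cuts. Even for two random regular graphs of different sizes, agreement of all such optima is the local-global convergence conjecture [BR11, HLS14]. That conjecture would still not justify training on a small graph: it gives no sample size, and it assumes that the large graph has no global structure.

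We prove a transfer theorem that has an explicit sample size and allows arbitrary global structure. The large graph may have communities or a geometry, or may be designed by an adversary. It only needs a bounded amount of randomness per edge and a balance condition, which together give it the right local limit. Whatever can be achieved on a small, fully random graph can then be achieved on the large graph.

**Summary.** We obtain:

- A transfer theorem from one small configuration model to all shuffled graphs with the same attribute statistics, for all labelings at once (Theorem 5.3).
- The corresponding inequality for free energies, with no convexity assumption (Theorem 5.4).
- A guarantee for GNNs with global node labels, uniform over architectures and weights (Corollary 5.5).
- An explicit rate of local-global convergence, and computability of the limit (Corollary 5.6).

## 2 Related Work

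**Transferability of GNNs.** The transfer and sampling guarantees of [RCR20, SYK22, ARS23] concern functions of bounded neighborhoods. The labelings that we transfer need not be computable by any local algorithm.

**Limits of random graphs.** Interpolation gives limits for optimization problems with a convexity property [BGT13, Sal16]. The resulting subadditivity bounds the finite-size error on one side only. Backhausz and Szegedy [BS18] call a process on the regular tree *typical* if random regular graphs can model it, and *universal* if all regular graphs of large girth can. Theorem 5.3 is a smoothed form of the statement that typical processes are universal. Backhausz, Bordenave and Szegedy [BBS22] give second-moment conditions for typicality and conjecture that free energies converge. Independent sets and colorings of random lifts were studied in [ALM02]. Austin [Aus25] develops an analogous entropy theory for random unitary representations.

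**Tools.** Our counting bound is the star-edge inequality of [Bow10, BS18], and we encode neighborhoods as in [BC15]. Comparing a planted model with a uniform one follows [AC08, CKPZ18], and the difficulties of nonconvex planted models are discussed in [DM24]. Spatial coupling comes from coding theory [KRU11]. It was applied to constraint satisfaction in [HMU13] and used as a proof technique in [GMU16]. Lemma B.4 adapts the potential argument of [KYMP14], and Lemma B.5 uses the pinning idea of [Mon08].

## 3 GNNs with Global Node Labels

### 3.1 Preliminaries

Graphs may have loops and parallel edges. Each node $v$ has an attribute $x_v$ in a finite set $\mathcal X$. The attribute records the features of $v$ and determines its degree $\deg(x_v)\in\{1,\dots,D\}$, where $D\ge2$. An edge consists of two half-edges $h,\bar h$. For probability laws, $\|\cdot\|$ is total variation distance.

For a labeling $\varphi:V\to[q]$, let $P_L(G,\varphi)$ be the law of the depth-$L$ computation tree at a uniform node. This is the tree of nonbacktracking walks, with attributes and labels. An $L$-layer GNN with weights $W$ and per-node loss $\ell_W\in[0,1]$ has loss
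$$\mathcal L(W,G,\varphi)=\int \ell_W\,dP_L(G,\varphi).$$
The label may select a trainable embedding from a codebook. It may also name one of $q$ clusters, with the GNN ignoring edges between clusters. The cluster sizes and the size of the cut are then determined by $P_L(G,\varphi)$ too.

### 3.2 Spin Systems

A configuration $\sigma$ assigns to each half-edge a spin from a finite set $\mathcal A$, with $|\mathcal A|\ge2$. The *star* of a node is its attribute together with the multiset of its spins. Let $\vartheta_\sigma$ be the empirical law of the stars.

A spin system with parameter $\beta\ge1$ consists of a set of allowed stars (at least one per attribute), a symmetric function $\psi:\mathcal A^2\to[0,\beta]$, and a $\beta$-Lipschitz function $U$ from star laws to $[0,\beta]$. Put
$$\mathcal E(G,\sigma)=|V|\,U(\vartheta_\sigma)+\sum_{\{h,\bar h\}}\psi(\sigma_h,\sigma_{\bar h}),\qquad Z(G)=\sum_{\sigma\text{ allowed}}e^{-\mathcal E(G,\sigma)}.$$
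The free energy of a random graph is $F(G)=\mathbb E\log Z(G)/|V|$. Allowing only constant stars gives the usual systems with spins on nodes.

## 4 Shuffled Graphs and Their Local Limit

Fix a law $p$ on $\mathcal X$, and let $\hat p(x)\propto p(x)\deg(x)$ be its size-biased version. The *configuration model* on a set of attributed nodes with even total degree matches all half-edges uniformly at random.

**Definition 4.1 (Shuffled Graph).** Take any attributed graph, orient its edges in any way, and partition them into *bundles*. Independently in each bundle, reconnect the tails to the heads by a uniform bijection, and then forget the orientation. If $p_b^-$ and $p_b^+$ are the attribute laws of the tails and heads of bundle $b$, the *imbalance* is
$$\frac1{|E|}\sum_b|b|\,\big(\|p_b^--\hat p\|+\|p_b^+-\hat p\|\big).$$

For regular graphs without features the imbalance is zero. A random $k$-lift of a graph is one example: take $k$ copies and bundle the copies of each edge. Bundling nearby edges of a geometric graph gives a shuffled graph with the same large-scale geometry.

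As the bundles grow and the imbalance vanishes, a shuffled graph converges locally to the same Galton–Watson tree as the configuration model. If all bundles have at least $N$ edges, the expected fraction of nodes whose $L$-neighborhood contains a cycle is $O(D^{2L+2}/N)$. Computation trees can therefore be replaced by neighborhoods in everything below.

## 5 Transfer from Small Random Graphs

Call a quantity *elementary* in some parameters if it is at most $\exp(\exp(\cdots\exp(s)))$, where $s$ is their sum and the number of exponentials is an absolute constant.

**Assumption 5.1 (Training Graph).** $G_0$ is a configuration model on $n\ge N$ nodes whose empirical attribute law is within $1/N$ of $p$.

**Assumption 5.2 (Target Graph).** $G$ is a shuffled graph with at least $N$ edges in each bundle and imbalance at most $1/N$.

There is no restriction on the number of bundles or on how they are arranged.

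**Theorem 5.3.** *For $\epsilon\in(0,1)$ there is $N$, elementary in $D,|\mathcal X|,q,L,1/\epsilon$, such that under Assumptions 5.1 and 5.2 the following holds with probability at least $1-\epsilon$. For every labeling $\varphi_0$ of $G_0$ by $[q]$ there is a labeling $\varphi$ of $G$ with*
$$\|P_L(G,\varphi)-P_L(G_0,\varphi_0)\|\le\epsilon.$$

We deduce this from a counting version.

**Theorem 5.4.** *For $\epsilon\in(0,1)$ there is $N$, elementary in $D,|\mathcal X|,|\mathcal A|,\beta,1/\epsilon$, such that under Assumptions 5.1 and 5.2 every spin system satisfies*
$$F(G)\ge F(G_0)-\epsilon.$$

Total variation controls all bounded losses simultaneously, so Theorem 5.3 immediately gives the following.

**Corollary 5.5.** *On the event of Theorem 5.3, every $L$-layer architecture and all weights $W$ satisfy*
$$\min_\varphi\mathcal L(W,G,\varphi)\le\min_{\varphi_0}\mathcal L(W,G_0,\varphi_0)+\epsilon.$$

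Thus weights trained on $G_0$ retain their loss on $G$, up to $\epsilon$, once the node labels are refitted. If the target is itself a configuration model, the comparison runs in both directions.

**Corollary 5.6.** *Given $p,q,L$ and a spin system, there are a compact set $\mathcal P$ and a number $F_\infty$ with the following property. Under Assumption 5.1, with $N$ elementary in the parameters of Theorems 5.3 and 5.4, we have $|F(G_0)-F_\infty|\le\epsilon$. Moreover, with probability at least $1-\epsilon$, the set $\{P_L(G_0,\varphi):\varphi\}$ is within Hausdorff distance $\epsilon$ of $\mathcal P$.*

The qualitative part of this corollary is local-global convergence. The rate makes the limit computable for rational $p$, by enumerating graphs of a known size.

For example, the minimum bisection per node of the random $d$-regular graph has a computable limit $b_d$. Let $\alpha_d$ be its limiting independence ratio. By Theorem 5.3, for elementary $N$ and with probability at least $1-\epsilon$, a random $N$-lift of *any* $d$-regular graph has a bisection with at most $b_d+\epsilon$ edges per node and an independent set of density at least $\alpha_d-\epsilon$. For large $d$, $\alpha_d$ is asymptotically twice the density that local algorithms reach [FŁ92, RV17]. Bipartite base graphs show that the reverse comparison fails.

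**Proof outline.** We record the deep local statistics of a Gibbs sample on $G_0$ and plant them in $G$. The task is to show that planting hardly changes the law of $G$. This amounts to bounding the entropy of the planted spins given the graph. Coupling many copies of $G$ along a line leaves that entropy almost unchanged (Lemma B.5). On the line it can be bounded by revealing spins from left to right. If this bound were too large, the front of revealed spins would produce messages with positive Bethe value (Lemma B.4). A rounding procedure would turn these messages into a labeling of $G_0$ that a first-moment count forbids (Lemma B.3).

## 6 Conclusion and Future Steps

Among shuffled graphs with given attribute statistics, the configuration model is the hardest instance for all local objectives at once, and a sample of bounded size suffices.

The bound on $N$ is far too large for practical use, and the transferred labeling is only shown to exist. It would be interesting to know whether polynomial $N$ suffices. We also do not know whether shuffling can be replaced by large girth alone, which would make every typical process universal.

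## A Standard Facts and Unfolding

Logarithms are natural. We use three standard facts.

**(F) Fano's inequality.** Suppose two random strings of length $\ell$ over an alphabet of size $a\ge2$ differ in an expected fraction $\delta$ of their symbols. Then each has conditional entropy at most $3\ell\sqrt\delta\log a$ given the other. In particular, their entropies differ by at most this amount.

**(M) Marton's inequality** [Mar86]. If $P$ is a product of $\ell$ probability measures, any law $P'$ can be coupled with $P$ so that the expected number of differing coordinates is at most $\sqrt{\ell\,\mathrm{KL}(P'\|P)/2}$.

**(P) Permutations.** A permutation of $[k]$ is uniquely a product of transpositions $(1\,a_1)\cdots(k\,a_k)$ with $a_i\in[i]$. Changing one $a_i$ changes at most three of its values. Hence (M) and the bounded differences inequality apply to $G_0$ and $G$, with each coordinate affecting at most three edges.

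For a configuration $\sigma$ and a half-edge $h$ at $v$, define the *side* of $h$ with $t$ levels by $S^0_h=\emptyset$ and
$$S_h^{t+1}=\Big(x_v,\ \sigma_h,\ \{\!\{(\sigma_{h'},S^t_{\bar h'}):h'\ne h\text{ at }v\}\!\}\Big),$$
where double braces denote a multiset. For $t\ge1$, the *unfolding* of $\sigma$ is $\sigma^{[t]}_h=(S^t_h,S^t_{\bar h})$. For a pair of sides $a$, let $\bar a$ be the reversed pair. Call an edge *matched* if its labels are $a,\bar a$ for some $a$. In $\sigma^{[t]}$ all edges are matched, and each star encodes the depth-$t$ computation tree of its node.

**Lemma A.1.** *Label the half-edges of any graph by pairs of sides, and read a spin from the top of each first coordinate. Suppose that every node within distance $t$ of $v$ has a star occurring in $\sigma^{[t]}$ and has only matched edges. Then the depth-$t$ computation tree of $v$ is the one encoded by its star.*

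*Proof.* In such a star, the first $i$ levels of the first coordinate at $h$ are assembled from the attribute, the spins, and the first $i-1$ levels of the second coordinates at the other half-edges. By matching, those second coordinates are the first coordinates of the partners. Induction on $i$ shows that, at nodes within distance $t-i+1$ of $v$, first coordinates agree with the true sides on $i$ levels. ∎

## B Proof of Theorem 5.4

We prove $F(G)\ge F(G_0)-O(\beta D\sqrt\epsilon)$, which suffices after rescaling $\epsilon$. Write $F_0=F(G_0)$, and let $\bar d\in[1,D]$ be the mean degree of $G_0$.

### B.1 Channels and Messages

Fix for now a realization of $G_0$, a configuration $\sigma$, and integers $r,w\ge1$. Entropies refer to a uniform half-edge $h$, or to a uniform node $v$ with its half-edges $h_1,\dots,h_k$ in uniformly random order. For a labeling $\tau$ of the half-edges, put $\tau_v=(\tau_{h_1},\dots,\tau_{h_k})$ and
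$$\Sigma(\tau)=H(\tau_v\mid x_v)-\tfrac{\bar d}2\,I(\tau_h;\tau_{\bar h}).$$

A *channel* $C$ produces a finite-valued output $C_h$ from $S_h^r$ and auxiliary randomness. This randomness is independent on the two sides of an edge and on the different branches at a node. Write $C'\le C$ if $C'_h$ is a function of $C_h$. If $C$ uses fewer than $r$ levels, define
$$(\mathsf TC)_h=\big(x_v,\{\!\{C_{\bar h'}:h'\ne h\}\!\}\big),\qquad (\tilde{\mathsf T}C)_h=\big(x_v,\sigma_h,\{\!\{(\sigma_{h'},C_{\bar h'}):h'\ne h\}\!\}\big),$$
where $h'$ ranges over the half-edges at the node $v$ of $h$. With $C_{\rm in}=(C_{\bar h_1},\dots,C_{\bar h_k})$, put
$$\mathsf Q(A,C)=I(A_h;C_{\bar h}),\qquad \mathsf V(C)=\bar d\,H(C_h)-H(C_{\rm in}\mid x_v),\qquad \mathsf B(C)=\mathsf V(C)-\tfrac{\bar d}2\mathsf Q(C,C).$$
We call $\mathsf B$ the Bethe value. Define $\tilde{\mathsf V}$ and $\tilde{\mathsf B}$ by conditioning on $(x_v,\sigma_v)$ instead of $x_v$. The form $\mathsf Q$ is symmetric, and we extend it bilinearly to formal combinations of channels. The definitions give
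$$\Sigma(\sigma^{[t]})=H(\sigma_v\mid x_v)-\tilde{\mathsf B}(S^t).\tag{1}$$

Decorate the edges of the computation tree with independent uniform *offsets* in $\{-w,\dots,w\}$. An offset changes sign when its edge is reversed. A *message* is a channel that is a function of the isomorphism class of the decorated side. One decoration defines all messages on all half-edges together, and comparisons between messages refer to this joint realization.

**Lemma B.1.** *If $A'\le A$ and $C'\le C$, then:*

1. $\mathsf Q(A-A',C-C')\ge0$.
2. $0\le\mathsf V(C)-\mathsf V(C')\le\bar d\,\mathsf Q(C-C',\mathsf TC)$, *and likewise for* $\tilde{\mathsf V},\tilde{\mathsf T}$.
3. $\mathsf B(C)-\mathsf B(C')\le\bar d\,\mathsf Q(C-C',\mathsf TC-C')$.

*Proof.* The quantity in part 1 is $I(A_h;C_{\bar h}\mid A'_h,C'_{\bar h})$.

For part 2, $\mathsf V(C)-\mathsf V(C')=\bar dH(C\mid C')-H(C_{\rm in}\mid C'_{\rm in},x_v)$. The last entropy is at most $\bar dH(C\mid C')$. It is at least the sum of the entropies of its coordinates, each conditioned also on all the others. By symmetry of the ordering, this sum has mean $\bar dH(C_{\bar h}\mid C'_{\bar h},(\mathsf TC)_h)$. The upper bound is therefore $\bar dI(C_{\bar h};(\mathsf TC)_h\mid C'_{\bar h})$, as claimed. The proof with tildes is the same.

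Part 3 follows from part 2, since part 1 gives $\frac12[\mathsf Q(C,C)-\mathsf Q(C',C')]\ge\mathsf Q(C-C',C')$. ∎

### B.2 Choosing a Configuration on the Training Graph

In the next lemma it is essential that $\Lambda$ does not depend on $r$.

**Lemma B.2.** *There is $\Lambda\ge1$, elementary in $D,|\mathcal A|,\beta,1/\epsilon$, with the following property. Let $r,w\ge1$ and $\zeta>0$, and let $n$ exceed a bound elementary in the preceding parameters and $|\mathcal X|,r,w,1/\zeta$. Then some realization of $G_0$ and some allowed $\sigma$ satisfy:*

**(a)** *$F_0\le\Sigma(\sigma^{[t]})-\mathcal E(G_0,\sigma)/n+\zeta$ for $1\le t\le r$.*

**(b)** *Every message $A$ using fewer than $r$ levels has $\mathsf B(A)\le\bar d\,H(A_h\mid(\mathsf TA)_h)+\zeta$.*

**(c)** *There is a map $m$ from sides to the unit ball of a Euclidean space such that, with*
$$m_C=\mathbb E[m(S^r_h)\mid C_h],\qquad s(C)=\mathbb E|m_C|^2,\qquad \lambda(C,C')=\sup_{|e|\le1}\mathbb E\langle e,m_C-m_{C'}\rangle^2,$$
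*all channels $A'\le A$ and $C'\le C$ satisfy*
$$\mathsf Q(A-A',C-C')\le\big(\epsilon+\Lambda\,\lambda(C,C')\big)\big(s(A)-s(A')\big)+\zeta.\tag{2}$$

Note that $0\le s\le1$, and that $\lambda(C,C')\le\mathbb E|m_C-m_{C'}|^2=s(C)-s(C')$ when $C'\le C$.

*Proof.* Draw $G_0$, and then draw $\sigma$ from its Gibbs measure. We show that each property holds with probability at least $9/10$.

**Counting.** Consider labelings $\tau$ over an alphabet of elementary size. At most $e^{nH(\tau_v|x_v)}$ labelings have a given empirical law of ordered stars, because symmetrizing this law increases its entropy.

Generate $G_0$ by listing the half-edges in uniform order and pairing consecutive ones. For fixed $\tau$, the list of labels is uniform on a type class of size $e^{\bar dnH(\tau_h)}$, up to a polynomial factor. At most $e^{\bar dnH(\tau_h,\tau_{\bar h})/2}$ lists have a given law of consecutive pairs. So the expected number of labelings with given star and edge laws is at most $e^{n\Sigma(\tau)}$ times a polynomial in $n$ of elementary degree. There are also only polynomially many such laws. By Markov's inequality, with probability at least $0.99$,
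$$\text{each pair of star and edge laws is realized at most }e^{n(\Sigma+\zeta/3)}\text{ times.}\tag{3}$$
In particular, every labeling has $\Sigma\ge-\zeta/3$.

**Part (a).** Classify configurations by the star law of $\sigma^{[t]}$. This law determines $\mathcal E$ and $\Sigma(\sigma^{[t]})$, and unfolding is injective. As there are polynomially many classes, with high probability the class of $\sigma$ has weight at least $e^{-\zeta n/3}Z$, for each $t\le r$. By (3), $\log Z\le n\Sigma(\sigma^{[t]})-\mathcal E+2\zeta n/3$. Bounded differences give $\log Z\ge n(F_0-\zeta/3)$ with high probability.

**Part (b).** Put independent offsets on the edges of $G_0$. The expected fraction of nodes whose $(r+1)$-neighborhood contains a cycle is $O(D^{2r+4}/n)$. By bounded differences, some choice of offsets therefore has an empirical law of decorated depth-$r$ trees as close as we need to the law with independent offsets. Apply (3) to $\tau_h=(A_h,A_{\bar h})$, and pass to independent offsets by (F). This gives
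$$-\zeta\le H(A_{\rm in}\mid x_v)+\bar dH(A_h\mid(\mathsf TA)_h)-\tfrac{\bar d}2H(A_h,A_{\bar h})=\bar dH(A_h\mid(\mathsf TA)_h)-\mathsf B(A).$$

**Part (c): the edge kernel.** For a matrix $K$, let $\|K\|_*$ be the least $c$ such that $K(a,b)=c\langle f(a),g(b)\rangle$ with vectors $|f|,|g|\le1$. This is a norm. It is submultiplicative for entrywise products and does not increase when rows or columns are averaged. Put $\Lambda_0=e^{4\beta}$, and define $\delta>0$ by $164\Lambda_0^5\delta^2=\epsilon$.

Switching the edges $\{h,\bar h\},\{h',\bar h'\}$ to $\{h,h'\},\{\bar h,\bar h'\}$ multiplies the weight of $\sigma$ by a factor $\omega_\sigma(h,h')\in[e^{-2\beta},e^{2\beta}]$, a function of the four spins. It multiplies the Gibbs probability of $\sigma$ by
$$R(h,h')=\omega_\sigma(h,h')/\bar\omega(h,h')\in[\Lambda_0^{-1},\Lambda_0],$$
where $\bar\omega$ is the Gibbs average of $\omega$. The matrix $\omega_\sigma$ has at most $|\mathcal A|^2$ distinct rows, so $\|\omega_\sigma\|_*,\|\bar\omega\|_*\le|\mathcal A|e^{2\beta}$. Truncate the series $1/\bar\omega=e^{-2\beta}\sum_j(1-e^{-2\beta}\bar\omega)^j$. This shows that $R$ is entrywise within $\delta$ of a matrix of norm at most $\Lambda_1$, where $\Lambda_1\ge1$ is elementary in $|\mathcal A|,\beta,1/\epsilon$.

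Let $\mathcal K$ consist of the matrices $K=K_1+K_2$, indexed by sides with $r$ levels, such that
$$\Lambda_0^{-1}\le K\le\Lambda_0,\qquad\|K_1\|_*\le\Lambda_1,\qquad|K_2|\le\delta.$$
Let $\nu$ be the law of $(S^r_h,S^r_{\bar h})$, with marginal $\mu$. The set $\mathcal K_\nu=\{K\cdot(\mu\otimes\mu):K\in\mathcal K\}$ is compact and convex. Averaging the rows and columns of $R$ shows that it contains
$$\tilde\nu(a,b)=\mathbb E_{h,h'}\big[R(h,h')\,1\{S_h^r=a,\ S_{h'}^r=b\}\big],$$
where $h,h'$ are independent and uniform. Let $\Psi_\nu$ be $\nu$ minus its Euclidean projection on $\mathcal K_\nu$. Then $\langle\Psi_\nu,\nu-\tilde\nu\rangle\ge|\Psi_\nu|^2$.

For $h,h'$ on distinct edges, the map $(G_0,h,h')\mapsto(G_0',h,\bar h)$, with $G_0'$ the switched graph, is an involution. Changing variables along it turns $\mathbb E\langle\Psi_\nu,\nu\rangle$ into $\mathbb E\langle\Psi_\nu,\tilde\nu\rangle$, up to two errors:

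- With probability $O(D^{2r+4}/n)$, the edges coincide or the switch changes $S^r_h$ or $S^r_{h'}$.
- The switch moves $\nu$ by $O(D^{r+1}/n)$, and $\mathcal K_\nu$ by $O(\Lambda_0D^{r+1}/n)$ in Hausdorff distance. It therefore moves $\Psi_\nu$ by $O(\Lambda_0\sqrt{D^{r+1}/n})$.

For the last assertion, the projections $y,y'$ of a point $z$ on convex sets at Hausdorff distance $d$ satisfy $|y-y'|^2\le d(|z-y|+|z-y'|)$, by adding the two projection inequalities. We conclude that $\mathbb E|\Psi_\nu|^2=O(\Lambda_0^2D^{2r+4}n^{-1/2})$.

Hence, with probability $9/10$, the density $d\nu/d(\mu\otimes\mu)$ is within an elementary multiple of $n^{-1/4}$ of some $K\in\mathcal K$, in $L^1(\mu\otimes\mu)$. Let $\chi(y)=y\log y$. The density is at most $Dn$, and on $[0,Dn]$ we have $|\chi(y)-\chi(y')|=O(|y-y'|\log(Dn)+|y-y'|^{1/2})$. So, uniformly over channels,
$$\big|\mathsf Q(A,C)-\mathbb E\,\chi(\mathbb E[K\mid A,C])\big|\le\zeta/4.\tag{4}$$
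In (4) and in the rest of this proof, expectations take the two sides to be independent.

**Part (c): the inequality.** Write $K_1=\Lambda_1\langle f,g\rangle$ and set
$$m(a)=\tfrac12\big(f(a),\ g(a),\ K(a,\cdot)/\Lambda_0,\ K_2(a,\cdot)/\delta\big),$$
with the last two components in $L^2(\mu)$. Abbreviate $\varsigma=s(A)-s(A')$ and $\lambda=\lambda(C,C')$.

On $[0,1]^2$, let $y(a,b)$ be the bilinear interpolation of the conditional expectations of $K$ given $(A',C')$, $(A,C')$, $(A',C)$ and $(A,C)$. Subscripts denote derivatives. By the martingale property, the $a$-derivative of $\mathbb E\chi(y)$ vanishes at $a=0$, and its $b$-derivative vanishes at $b=0$. Its mixed difference over the four corners is therefore
$$\iint(1-a)(1-b)\,\mathbb E\big[\chi''''y_a^2y_b^2+4\chi'''y_ay_by_{ab}+2\chi''y_{ab}^2\big]\,da\,db\ \le\ \Lambda_0^3\sup_{a,b}\mathbb E\big[y_a^2y_b^2+y_{ab}^2\big].$$
Split $y=y^{(1)}+y^{(2)}$ according to $K=K_1+K_2$. Jensen's inequality gives
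$$\mathbb Ey_a^2\le4\Lambda_0^2\varsigma,\qquad\mathbb E(y^{(2)}_a)^2\le4\delta^2\varsigma,\qquad\mathbb E(y^{(2)}_{ab})^2\le4\delta^2\varsigma.$$
Also $|y_b^{(2)}|\le2\delta$ and $|y_b^{(1)}|\le3\Lambda_0$. Next, $|y_a^{(1)}|\le\Lambda_1|\mathbb E[f|A]-\mathbb E[f|A']|$, and $\mathbb E[(y_b^{(1)})^2\mid A]\le4\Lambda_1^2\lambda$ by independence. Conditioning on $A$ gives
$$\mathbb E(y_a^{(1)}y_b^{(1)})^2\le16\Lambda_1^4\lambda\varsigma,\qquad\text{and likewise}\qquad\mathbb E(y^{(1)}_{ab})^2\le16\Lambda_1^2\lambda\varsigma.$$
Since $y_ay_b=y_ay_b^{(2)}+y_a^{(2)}y_b^{(1)}+y_a^{(1)}y_b^{(1)}$, the mixed difference is at most $\Lambda_0^3(164\Lambda_0^2\delta^2+80\Lambda_1^4\lambda)\varsigma$. With (4), this proves (2) for $\Lambda=80\Lambda_0^3\Lambda_1^4$. ∎

From now on $(G_0,\sigma)$ is as in Lemma B.2. Put $w=\lceil9\Lambda/\epsilon\rceil$ and $\gamma=1/w$. We choose $r$ and $\zeta$ below, as functions of $\Lambda$ and $\epsilon$ only.

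### B.3 Rounding Messages

A *ladder* of length $\ell$ is a sequence of messages $Z_0,\dots,Z_\ell$, each using fewer than $r$ levels, with $Z_i\le Z_{i+1}$ and $\mathsf TZ_i\le Z_{i+1}$.

Property (b) is only useful for a message that can be predicted from the incoming ones. We obtain such a message by rounding repeatedly. By (2), each rounding costs a small multiple of the decrease in $s$, so the total cost stays small however many rounds are needed.

**Lemma B.3.** *There is $\ell_*$, elementary in $w$, such that if $\zeta\le\epsilon/\ell_*$, then every ladder of length $\ell_*$ has a member with $\mathsf B(Z_i)\le4\bar d\epsilon$.*

*Proof.* Let $J\ge w$ be an integer chosen below. Put $\ell_j=(2J)^{J-j}$ and $\ell_*=J\ell_0$. For $0\le j\le J$ we construct a ladder $Z^j$ of length $J\ell_j$, starting with the given one.

The sequence $s(\mathsf TZ^j_i)$ is nondecreasing in $i$. Choose $i_j\le(J-1)\ell_j$ such that
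$$s(\mathsf TA_j)-s(\mathsf TZ^j_{i_j})\le1/J,\qquad\text{where }A_j=Z^j_{i_j+\ell_j}.\tag{5}$$
For $j<J$, let $m_j=m_{\mathsf TZ^j_{i_j}}$. Project $m_j$ on the top $w$ eigenvectors of $\mathbb E\,m_jm_j^{\top}$. All remaining eigenvalues are at most $\gamma$. Let the message $Y_j$ be the cell containing this projection in a cubic grid of mesh $\gamma$. It takes at most $(4w)^w$ values. By averaging over shifts of the grid, we can arrange that the projection lies within $J^{-1/3}$ of a wall with probability at most $2w^2J^{-1/3}$.

Define the next ladder by
$$Z_0^{j+1}=Y_j,\qquad Z^{j+1}_{i+1}=(Y_j,\mathsf TZ_i^{j+1}).$$
Induction on $i$ gives $Z^{j+1}_i\le\mathsf TZ^j_{i_j+i}$. Since the new ladder has length $\ell_j/2\le\ell_j-1$, it follows that
$$A_{j+1}\le A_j,\qquad Y_j\le A_{j+1}\le\mathsf TA_j.$$

Let $\hat y$ be the lowest corner of the cell $Y_j$. Then $m_{\mathsf TA_j}-\hat y$ is the sum of $m_{\mathsf TA_j}-m_j$, the projection error and the rounding error. In any unit direction, their second moments are at most $1/J$, $\gamma$ and $w\gamma^2=\gamma$. Conditional expectation given $A_{j+1}$ predicts at least as well as $\hat y$, so $\lambda(\mathsf TA_j,A_{j+1})\le9\gamma$. Lemma B.1(3) and (2) now give
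$$\mathsf B(A_j)-\mathsf B(A_{j+1})\le\bar d\,\big[2\epsilon\,(s(A_j)-s(A_{j+1}))+\zeta\big].\tag{6}$$

The messages $\mathsf TA_j$ decrease, so $s(\mathsf TA_j)-s(\mathsf TA_{j+1})\le1/J$ for some $j<J$. With (5), this gives $\mathbb E|m_j-m_{\mathsf TA_{j+1}}|^2\le4/J$. Thus $\mathsf TA_{j+1}$ predicts $Y_j$ with error probability at most $6w^2J^{-1/3}$. The other component of $A_{j+1}$ is a function of $\mathsf TA_{j+1}$. By (F), some $J$ polynomial in $w$ ensures $H(A_{j+1}\mid\mathsf TA_{j+1})\le\epsilon$.

Property (b) yields $\mathsf B(A_{j+1})\le\bar d\epsilon+\zeta$. Summing (6) gives $\mathsf B(A_0)\le3\bar d\epsilon+\bar d(J+1)\zeta\le4\bar d\epsilon$. ∎

### B.4 Entropy at a Front

Place the root of a decorated side at position $z\in\mathbb Z$, and place its other nodes by adding offsets along paths. Let $X_z^t$ be the decorated side with $t$ levels, with the spins erased at all nodes in nonnegative positions. These messages increase in $t$ and decrease in $z$.

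Let $C_z^t=(\Delta,X^t_{z+\Delta})$, where $\Delta$ is a fresh offset. Inside $\mathsf Q$ and $s$, this channel acts as the average of the $X^t_{z+\Delta}$. Moreover,
$$X_z^{t+1}=\mathsf TC_z^t\quad(z\ge0),\qquad X_z^{t+1}=\tilde{\mathsf T}C_z^t\quad(z<0).\tag{7}$$
The entropy left at position zero, once the spins at negative positions are known, is
$$H_t=H\big(\sigma_v\mid x_v,(C_0^t)_{\rm in}\big)=H(\sigma_v\mid x_v)-\tilde{\mathsf V}(C_0^t)+\mathsf V(C_0^t).\tag{8}$$

**Lemma B.4.** *For suitable $r$ and $1/\zeta$, both elementary in $w$, there is $1\le t<r$ with $H_t\le\Sigma(\sigma^{[t]})+11\bar d\epsilon$.*

*Proof.* **Choice of scales.** Put
$$w_*=w(\ell_*+2),\qquad\Gamma=1+\ell_*w(w+ww_*+1),\qquad r=\Gamma^w+1.$$
Let $\hat S^t$ be the decorated side with no spins erased. It has the same values of $s$, $\mathsf Q$ and $\tilde{\mathsf V}$ as $S^t$. Three applications of the pigeonhole principle give, in order:

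- $r_0\in\{1,\Gamma,\dots,\Gamma^{w-1}\}$ with $s(\hat S^{\Gamma r_0})-s(\hat S^{r_0})\le\gamma$;
- $t\in[r_0,\Gamma r_0-\ell_*]$ with $\sum_{z=-wr_0}^{ww_*}[s(X_z^{t+\ell_*})-s(X_z^t)]\le\gamma$;
- $z_0\in\{0,w_*,\dots,(w-1)w_*\}$ with $s(X^t_{z_0})-s(X^t_{z_0+w_*})\le\gamma$.

We now omit the superscript $t$. Put $a=w(t+1)$ and $b=z_0+w_*-w$. Take $\zeta=\epsilon/(wr+ww_*)$, so that $(a+b)\zeta\le\epsilon$ and Lemma B.3 applies.

For $z\le-wr_0$ we have $\hat S^{r_0}\le X_z\le X_z^{t+1}\le\hat S^{\Gamma r_0}$. The first two choices therefore give
$$s(X_z^{t+1})-s(X_z)\le\gamma\qquad\text{for all }z\le b.\tag{9}$$
Also, $X_z=\hat S^t$ for $z\le-a+w$.

**Telescoping.** Write $\partial C_z=C_z-C_{z+1}$, $\partial X_z=X_z-X_{z+1}$ and $\bar X_z=(X_z+X_{z+1})/2$. Sums run over $-a\le z<b$. Lemma B.1(2) and (7) give
$$\tilde{\mathsf V}(S^t)-\tilde{\mathsf V}(C_0)+\mathsf V(C_0)-\mathsf V(C_b)\le\bar d\sum_z\mathsf Q(\partial C_z,X_z^{t+1}).\tag{10}$$
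Averaging over offsets gives $s(C_z)-s(C_{z+1})\le1/(2w+1)\le\gamma$. So by (2) and (9), replacing $X_z^{t+1}$ by $\bar X_z$ lowers the sum in (10) by
$$\sum_z\mathsf Q(\partial C_z,X_z^{t+1}-X_z)+\tfrac12\sum_z\mathsf Q(\partial X_z,\partial C_z)\le5\epsilon.$$

The new sum is the average, over $|\Delta|\le w$, of $\Omega_\Delta=\sum_z\mathsf Q(\partial X_{z+\Delta},\bar X_z)$. Let $\Delta\ge0$ and shift the index in $\Omega_{-\Delta}$. Terms with $z<-a$ vanish, and all terms are nonnegative, so $\Omega_{-\Delta}\le\sum_z\mathsf Q(\partial X_z,\bar X_{z+\Delta})$. The identity
$$\mathsf Q(\partial X_{z+\Delta},\bar X_z)+\mathsf Q(\partial X_z,\bar X_{z+\Delta})=\mathsf Q(X_z,X_{z+\Delta})-\mathsf Q(X_{z+1},X_{z+\Delta+1})$$
then yields $\Omega_\Delta+\Omega_{-\Delta}\le\mathsf Q(S^t,S^t)-\mathsf Q(X_{b+w},X_{b+w})$. Combining this with (1), (8) and (10),
$$H_t-\Sigma(\sigma^{[t]})\le\mathsf V(C_b)-\tfrac{\bar d}2\mathsf Q(X_{b+w},X_{b+w})+5\bar d\epsilon.\tag{11}$$

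**The right endpoint.** The messages $Z_i=X^{t+i}_{b-w-wi}$, $0\le i\le\ell_*$, form a ladder, because each edge changes position by at most $w$. Let $Z$ be the member given by Lemma B.3. The channel $C_b$ is a function of $Z$ and an independent offset, so $\mathsf V(C_b)\le\mathsf V(Z)$.

The last two pigeonhole choices give $s(Z)-s(X_{b+w})\le2\gamma$. Applying (2) with $C'$ constant,
$$\mathsf Q(Z,Z)-\mathsf Q(X_{b+w},X_{b+w})\le2\,\mathsf Q(Z-X_{b+w},Z)\le4\epsilon.$$
The right side of (11) is thus at most $\mathsf B(Z)+7\bar d\epsilon\le11\bar d\epsilon$. ∎

### B.5 Coupling Layers Preserves Entropy

This subsection is independent of the previous ones. Let $(\tau_v)$ be independent finite random variables. There is any finite number of *groups*, each with $u$ left bins and $u$ right bins. Each bin has a label in a finite set $\Xi$, which is a function of at most $\kappa$ of the $\tau_v$. Each $\tau_v$ enters at most $D$ bins. Let $\Phi$ be a random map from $\Xi^2$ to a finite set $\mathcal Y$, with $|\Xi|,|\mathcal Y|\ge2$.

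Take independent copies of $(\tau_v)$ in layers $z\in\mathbb Z_M$. In every layer and group, order the left bins and the right bins uniformly and independently. Let $\Pi$ denote all these orders. Given offsets $\Delta=(\Delta_{g,i})$, observe for each $(g,i,z)$ an independent output of $\Phi$. Its inputs are the labels of the $i$th left bin of $g$ in layer $z$ and the $i$th right bin of $g$ in layer $z+\Delta_{g,i}$. Let $Y$ be the list of observations, and let $n_Y$ be their number.

**Lemma B.5.** *There is $u$, elementary in $D,\kappa,|\Xi|,|\mathcal Y|,1/\epsilon$, such that for all $M$ and $\Delta$,*
$$|H_\Delta(\tau\mid Y,\Pi)-H_0(\tau\mid Y,\Pi)|\le\epsilon\,n_Y,$$
*where the subscript indicates the offsets used.*

*Proof.* We have $H(\tau\mid Y,\Pi)=H(\tau)+H(Y\mid\tau,\Pi)-H(Y\mid\Pi)$. Two paired bins share a variable with probability at most $\kappa D/u$. So the middle term varies with $\Delta$ by at most $n_Y(\kappa D/u)\log|\mathcal Y|$. It remains to treat $H(Y\mid\Pi)$.

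**Interpolation.** Take $u$ divisible by $J^2$, for a large integer $J$. Divide the indices $i$ into $J^2$ equal blocks, and reserve $J$ of them. Delete the observations in the reserved blocks, and reveal all bin labels in the first $j$ reserved blocks. This changes the entropy by at most $n_Y(\log|\mathcal Y|+2\log|\Xi|)/J$.

Now switch the offsets from $0$ to $\Delta$, one unreserved block at a time. Let $I$ be the current block and $Y_I$ its observations. Let $O_j$ consist of $\Pi$, the other remaining observations and the revealed labels. Write $\approx$ when the absolute difference, averaged over $0\le j<J$, is at most a sufficiently small constant times $\epsilon n_Y/J^2$. It suffices to show that, in this sense, $H(Y_I\mid O_j)$ does not depend on the offsets in $I$.

**Factorization.** Let $\xi_c$ be the label at a position $c$ of block $I$, where $c$ ranges over all groups, layers and both sides. Let $\pi_c$ be its law given $O_j$. Exchange all other positions of $I$ with the corresponding positions of reserved block $j+1$. This preserves the law of $\Pi$ and does not affect the remaining data in $O_j$. Hence
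$$H(\xi_c\mid O_j,\xi_{I\setminus c})\ge H(\xi_c\mid O_{j+1}).$$
By the chain rule and telescoping,
$$\frac1J\sum_{j<J}\Big[\sum_cH(\xi_c\mid O_j)-H(\xi_I\mid O_j)\Big]\le\frac{2n_Y}{J^2}\cdot\frac{\log|\Xi|}J.\tag{12}$$

The bracket is the conditional total correlation of the labels. It bounds the total correlation of the outputs of independent random maps applied to disjoint pairs or singletons, even when the maps depend on $O_j$. It also bounds the sum of the mutual informations within disjoint pairs. Let $\eta(\pi,\pi')$ be the output entropy of $\Phi$ on independent inputs with laws $\pi,\pi'$. For large $J$, Pinsker's inequality and (F) give
$$H(Y_I\mid O_j)\approx\sum_{\text{pairs }(c,c')}\mathbb E\,\eta(\pi_c,\pi_{c'}).\tag{13}$$

Let $\eta_{g,z}(\theta)$ be the average of $\eta(\pi_c,\theta)$ over the left positions of $I$ in group $g$ and layer $z$. Permuting these positions shows that $\mathbb E\eta(\pi_c,\pi_{c'})=\mathbb E\eta_{g,z}(\pi_{c'})$. By cyclic symmetry, neither $\bar\eta_g(\theta)=\mathbb E\eta_{g,z}(\theta)$ nor the law of $\pi_{c'}$ depends on the layer. So we are done if $\eta_{g,z}$ can be replaced by $\bar\eta_g$.

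By (F), we may round $\pi_{c'}$ to a net $\mathcal N$ of elementary size. It is then enough to prove that
$$\frac u{J^2}\sum_{g,z}\mathbb E\,\eta_{g,z}(\Theta_{g,z})\approx\frac u{J^2}\sum_{g,z}\mathbb E\,\bar\eta_g(\Theta_{g,z})\tag{14}$$
for every $O_j$-measurable array $\Theta$ with entries in $\mathcal N$. Indeed, choosing $\Theta_{g,z}$ to maximize or to minimize $\eta_{g,z}-\bar\eta_g$ bounds the replacement error from both sides.

**Concentration.** For a fixed array $\theta$, let $Y^\theta$ consist of the outputs $\Phi(\xi_c,\xi')$ at the left positions of $I$, each with a fresh $\xi'\sim\theta_{g,z}$. By (12), the two sides of (14) are approximately
$$\sum_\theta\mathbb P(\Theta=\theta)\,H(Y^\theta\mid O_j,\Theta=\theta)\qquad\text{and}\qquad\sum_\theta\mathbb P(\Theta=\theta)\,H(Y^\theta\mid O_j).\tag{15}$$

The pair $(O_j,Y^\theta)$ is a string of length $O(n_Y)$ over an alphabet of size at most $u|\Xi||\mathcal Y|$. By (P), it is a function of $O(\kappa n_Y)$ independent variables, and changing one of them changes $O(D)$ symbols. Conditioning on $\Theta=\theta$ costs relative entropy $-\log\mathbb P(\Theta=\theta)$. The mean of this cost is $H(\Theta)\le(n_Y/u)\log|\mathcal N|$.

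By (M), the conditioned and unconditioned strings can be coupled to differ in an average fraction $\delta=O(D\sqrt{\kappa\log|\mathcal N|/u})$ of their symbols. Apply (F) to $(O_j,Y^\theta)$ and to $O_j$. The two expressions in (15) differ by $O(n_Y\sqrt\delta\log(u|\Xi||\mathcal Y|))$. An elementary choice of $u$ proves (14). ∎

### B.6 Planting in the Target Graph

*Proof of Theorem 5.4.* Take $t$ from Lemma B.4. Let $\mathcal T$ be the set of pairs of sides with $t$ levels, and let $\rho$ be the law of $\sigma^{[t]}_h$. Then $\rho(a)=\rho(\bar a)$, and
$$\Sigma:=\Sigma(\sigma^{[t]})=H(\sigma_v^{[t]}\mid x_v)-\tfrac{\bar d}2H(\rho).$$
Let $G$ have $n'$ nodes. Its attribute law is within $O(D/N)$ of that of $G_0$.

We choose a large $\kappa$, then a large $u$ as in the proof of Lemma B.5, and then $N$. Call an error *negligible* if these choices bring it below any prescribed tolerance, while remaining elementary in the earlier parameters and the inverse tolerance.

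**Step 1: the planted model.** Split each bundle uniformly into groups of $\kappa u$ tails and $\kappa u$ heads. Connect the leftover half-edges uniformly; they form a fraction at most $\kappa u/N$. Split each side of each group uniformly into $u$ bins of size $\kappa$, and pair the bins using uniform orders. Let $\mathcal S$ denote all these choices. Connecting each pair of bins by a uniform bijection gives exactly the law of $G$, by symmetry.

In the planted model, first label the half-edges of each node $v$ by an independent tuple $\tau_v$, drawn from the law of $\sigma^{[t]}_v$ given the attribute. Nodes whose attribute is absent from $G_0$ form a negligible fraction, and we give them fixed tuples with allowed spins. Let $\sigma'$ be the spins read from $\tau$. Connect each pair of bins by a uniform bijection among those maximizing the number of matched edges. Call this random map $\Phi$, and let $Y$ list its outputs.

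On average over bins, the label frequencies in a bin are within $O(\sqrt{D|\mathcal T|/\kappa}+D/N)$ of $\rho$. This follows from the bound on the imbalance and a variance estimate. For a pair of bins, let $k_a$ be the smaller of the number of tails labeled $a$ and the number of heads labeled $\bar a$. The number of unmatched edges is $k_*=\kappa-\sum_ak_a$. There are at least $\prod_ak_a!$ maximizing bijections, and
$$\log\frac{\kappa!}{\prod_ak_a!}\le\kappa\,H\Big(\big(\tfrac{k_a}\kappa\big)_a,\tfrac{k_*}\kappa\Big)+k_*\log\kappa.$$
After division by $\kappa$, the right side has average $H(\rho)$ up to a negligible error.

Let $\mathcal D$ be the relative entropy of the planted law of $(\mathcal S,Y)$ with respect to the unplanted law. With $n_Y$ pairs of bins,
$$\mathcal D=\big[n_Y\log\kappa!-H(Y\mid\tau,\mathcal S)\big]-H(\tau)+H(\tau\mid Y,\mathcal S).$$
Consequently
$$0\le\mathcal D\le H(\tau\mid Y,\mathcal S)-n'(\Sigma-\epsilon).\tag{16}$$
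The expected fraction of nodes within distance $t$ of an unmatched edge, a leftover edge or an exceptional node is negligible. By Lemma A.1 and (F),
$$H(\tau\mid\sigma',Y,\mathcal S)\le\epsilon n'.\tag{17}$$

**Step 2: planting has small cost.** Condition on the groups and bins, and form the layered model of Lemma B.5. Use $M=\lceil2wtD\log|\mathcal A|/\epsilon\rceil$ layers and independent uniform offsets $\Delta_{g,i}\in\{-w,\dots,w\}$, which are observed. With zero offsets the layers would be independent copies of the planted model. So $H(\tau\mid Y,\mathcal S)/n'$ is within $D\epsilon$ of the conditional entropy per node of $\tau$ in the layered model.

The estimate on unmatched edges holds in the layered model too, and hence so does the analogue of (17). It remains to bound the conditional entropy of $\sigma'$ there.

Consider a uniform node of a given layer. By Lemma A.1, its depth-$t$ tree has the law of the tree at a uniform node of $(G_0,\sigma)$, up to negligible error. Its offsets are also independent, uniform and independent of this tree, up to negligible error. To see this, explore for $t$ rounds the incident bins, their indices, their partner bins and all members of these bins. At most $a_0=(2\kappa D)^{t+1}$ nodes are met. Each new index, bin or half-edge is drawn without replacement from a pool of size at least $u$. Except with probability $O(D^2a_0^2/u)$, this agrees with sampling with replacement, and no node of $G$ and no pair $(g,i)$ repeats. The offsets are then fresh and do not affect the law of anything else revealed.

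Reveal $\sigma'$ in the order of the layers $0,\dots,M-1$. For a node in a layer $z$ with $wt\le z<M-wt$, the graph and the earlier layers determine exactly the kind of view that defines $H_t$. By subadditivity, concavity and (F), such a layer contributes at most $n'(H_t+\epsilon)$. The other $2wt$ layers contribute at most $\epsilon Mn'$ in total. Thus
$$H(\tau\mid Y,\mathcal S)\le n'\big(H_t+O(D\epsilon)\big).$$
Lemma B.4 and (16) now give $\mathcal D=O(D\epsilon n')$.

**Step 3: the free energy.** By (16) and (17), the planted model satisfies
$$H(\sigma'\mid G)\ge H(\sigma'\mid Y,\mathcal S)\ge n'(\Sigma-2\epsilon).$$
The expected distance between the star laws of $\sigma'$ and $\sigma$ is negligible. On a matched edge, both spins can be read from either label, and the label frequencies are close to $\rho$. Hence $\mathbb E\,\mathcal E(G,\sigma')/n'\le\mathcal E(G_0,\sigma)/n+\epsilon$. The Gibbs variational principle and Lemma B.2(a) give
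$$\mathbb E_{\rm planted}\log Z(G)\ge H(\sigma'\mid G)-\mathbb E\,\mathcal E(G,\sigma')\ge n'(F_0-4\epsilon).$$

The planted law of $G$ has relative entropy at most $\mathcal D$ with respect to the shuffled law. By (M) and (P), the two graphs can be coupled to differ in $O(\sqrt{Dn'\mathcal D})=O(D\sqrt\epsilon\,n')$ edges on average. Changing $k$ edges changes $\log Z$ by at most $\beta k$. Therefore $F(G)\ge F_0-O(\beta D\sqrt\epsilon)$.

The parameters were chosen in the order $\Lambda,w,\ell_*,r,\zeta,\kappa,u,N$, each with a bound elementary in the previous ones. The number of these stages is fixed, so $N$ is elementary. ∎

## C Proofs of Theorem 5.3 and Corollary 5.6

*Proof of Theorem 5.3.* We may assume $L\ge1$. Regard a node label as a spin copied to each half-edge of the node, and let $\mathcal A$ be the alphabet of the unfoldings $\varphi^{[L]}$. For a star law $\vartheta$ over $\mathcal A$, put
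$$c(G,\vartheta)=\min_\sigma\Big(\|\vartheta_\sigma-\vartheta\|+\frac{\#\{\text{unmatched edges}\}}{|V|}\Big).$$
Let $\delta=\epsilon/(40D^{L+1})$ and $\beta=D\log|\mathcal A|/\delta$. Consider the spin system with all stars allowed, $U=\beta\|\cdot-\vartheta\|$, and $\psi(a,b)=\beta1\{b\ne\bar a\}$. For every graph, $-\log Z/(\beta|V|)$ lies in $[c-\delta,c]$. Theorem 5.4, with accuracy $\delta$, gives
$$\mathbb E\,c(G,\vartheta)\le\mathbb E\,c(G_0,\vartheta)+2\delta.$$

The function $c$ is 1-Lipschitz in $\vartheta$. Apply bounded differences at each point of a $\delta$-net of star laws. For elementary $N$, with probability at least $1-\epsilon$,
$$c(G,\vartheta)\le c(G_0,\vartheta)+6\delta\qquad\text{for all }\vartheta.$$

Given $\varphi_0$, take $\vartheta$ to be the star law of $\varphi_0^{[L]}$, so that $c(G_0,\vartheta)=0$. Read $\varphi$ from a minimizer for $c(G,\vartheta)$, choosing it arbitrarily at stars outside the support of $\vartheta$. Such stars, and the endpoints of unmatched edges, account for at most $12\delta|V|$ nodes. Lemma A.1 applies at all nodes farther than $L$ from these. Hence
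$$\|P_L(G,\varphi)-P_L(G_0,\varphi_0)\|\le6\delta+12\delta D^{L+1}\le\epsilon.\qquad∎$$

*Proof of Corollary 5.6.* A configuration model can be generated by declaring a uniform half of its half-edges to be tails and shuffling them as one bundle. If it satisfies Assumption 5.1 with parameter $N'$, its expected imbalance is $O(D/N'+\sqrt{|\mathcal X|/N'})$. For $N'$ polynomial in $N,D,|\mathcal X|,1/\epsilon$, it therefore satisfies Assumption 5.2 with probability at least $1-\epsilon$.

So both theorems apply in both directions to any two such models. For free energies, the exceptional event is harmless because $|\log Z|/|V|\le D\log|\mathcal A|+(D+1)\beta$. The free energies are thus Cauchy with an elementary modulus, which gives $F_\infty$.

For the sets of statistics, take independent models with accuracies $2^{-j}$. By the Borel–Cantelli lemma their sets converge almost surely in Hausdorff distance. The limit $\mathcal P$ is deterministic by Kolmogorov's zero-one law. Comparing $G_0$ with this sequence and rescaling $\epsilon$ completes the proof. ∎
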